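\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Nearly Instance-Optimal Loss Bounds\\ for Active Learning with Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a few labels from a large pool determine the loss of every model in a class. We prove that one round of importance sampling is nearly optimal for every pool, class and loss function with binary labels. If any adaptive algorithm estimates all the losses to within $\eps$ from $m$ labels, then for every integer $J\ge1$ an importance-weighted estimate is accurate to $O(J\eps)$ from $O(Jm^{1+1/J})$ labels. For losses in $[0,1]$, $O(Jm\eps^{-2/J})$ labels also suffice. We further show that this trade-off is necessary. In particular, with a polylogarithmic increase in the budget, the worst-case loss in accuracy from giving up adaptivity is a factor $\Theta(\log m/\log\log m)$, and importance sampling attains it.
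\end{abstract}

\section{Introduction}

A pool-based active learner trains on the few points whose labels it has bought. It therefore needs to know how well those points represent the rest. \citet{pydi} address this question for their algorithm ALIS, which samples from a pool of $n$ points according to a distribution $p$. Their main theorem bounds the true loss of the current model by a generalization term plus $c_\delta M_p/n$. Here $M_p=\sum_i\hat l_i/p_i$, and the pseudo-loss $\hat l_i$ is a label-free upper bound on the loss at point $i$. They then minimize $M_p$ over $p$. The term $M_p/n$ is never below the average pseudo-loss, and it concerns a model fixed before sampling. Moreover, a distribution that minimizes one particular bound could be far worse than some other way of choosing labels. We give a bound that no querying procedure can substantially improve, on any instance.

Our \textit{main contributions} are these. (a) For every sampling distribution, we bound the true loss of all models in a class at once, including the retrained model (Theorem~\ref{thm:bound}). (b) Our main result is that the optimized bound is within logarithmic factors of the best accuracy of any adaptive algorithm on the same pool and class. These factors do not depend on the size of the pool or on any dimension of the class (Theorem~\ref{thm:opt}). (c) We construct instances on which no one-round method has a substantially better trade-off (Theorem~\ref{thm:lower}). This determines the order of the gain from adaptivity (Corollary~\ref{cor:sharp}).

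\section{Setting}

The learner sees points $x_1,\dots,x_n$ and can query the entries of a fixed unknown vector $y\in\{\pm1\}^n$. When the pairs $z_i=(x_i,y_i)$ are drawn from a distribution $\mathcal Z$, we condition on them. Let $\F$ be any class of models, and let $l(x,y;f)\ge0$ be any loss. Inside an iterative scheme such as ALIS, the pool is the currently unlabeled set, and $\F$ may depend on earlier labels. Put
\[
L(f)=\frac1n\sum_{i=1}^n l(x_i,y_i;f),\qquad
\hat l_i(f)=\max_{y'=\pm1}l(x_i,y';f),\qquad
B=\frac1n\sum_{i=1}^n\sup_{f\in\F}\hat l_i(f).
\]
Our only assumption is $B<\infty$.

An \emph{$(m,\eps,\delta)$-evaluator} is a randomized algorithm that queries at most $m$ labels and returns a function $\tilde L$ such that
\[
\Prob\Big(\sup_{f\in\F}|\tilde L(f)-L(f)|\le\eps\Big)\ge1-\delta\qquad\text{for every }y\in\{\pm1\}^n .
\]
It may be tailored to the pool, class and loss. Its queries may be adaptive, and its estimates may be biased and nonlinear. An algorithm is \emph{one-round} if it selects all its queries before seeing any label.

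Throughout, $\lambda=\log(2/\delta)$, and $C,C_1,c$ are positive absolute constants. Logarithms are natural unless marked, and $I$ denotes mutual information. For a distribution $p$ we write $\ip{u}{v}_p=\sum_ip_iu_iv_i$ and $\|v\|_p^2=\ip vv_p$.

\section{Problem Formulation and Approach}

Following \citet{sener} and \citet{pydi}, we split the true loss using an estimate $\hat L$ built from the queried labels:
\begin{equation}\label{eq:split}
\E_{\mathcal Z}[l(z;f)]\le
\underbrace{\big|\E_{\mathcal Z}[l(z;f)]-L(f)\big|}_{(A)}
+\underbrace{\hat L(f)}_{(B)}
+\underbrace{\big|L(f)-\hat L(f)\big|}_{(C)} .
\end{equation}
Term $(A)$ would be present even with a fully labeled pool, and $(B)$ is observed. The task is to make $(C)$ small for all $f$ simultaneously.

Since the labels are binary, $L(f)=c_f+\ip{a_f}{y}$, where
\[
c_f=\sum_i\frac{l(x_i,1;f)+l(x_i,-1;f)}{2n},\qquad
a_f(i)=\frac{l(x_i,1;f)-l(x_i,-1;f)}{2n}.
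\]
Both are known in advance, and $|a_f(i)|\le\hat l_i(f)/(2n)$. Controlling $(C)$ thus amounts to estimating $y$ in the seminorm
\[
\|v\|_\F=\sup_{f\in\F}|\ip{a_f}{v}| .
\]
We use importance sampling only for $\ip{a_f}{y}$, after replacing $a_f$ by a simpler vector $b_f$. The replacement costs a bias of at most $\sum_i|a_f(i)-b_f(i)|$.

The difficulty is to show that a good $p$ and good vectors $b_f$ exist whenever some adaptive evaluator does. We hide a signal $v$ in a random background of other signals. The evaluator has to recover their sum, so it cannot concentrate its queries on $v$. A minimax argument then gives one distribution $p$ such that the evaluator learns only $O(m\|v\|_p^2+1)$ nats about any $v$, as if its queries had been drawn from $p$. This lets us compress any random signal at a small cost in $\|\cdot\|_\F$. We repeat the compression $2J$ times, and a second minimax argument produces the vectors $b_f$.

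\section{Related Work}

The closest work is that of \citet{pydi}, whose loss bound and sampling rule we strengthen. Importance weighting for streams of unlabeled points is studied by \citet{iwal}. For a single model, our problem is known as active testing \citep{kossen,ppat}. \citet{aronow} find the minimax unbiased strategy for a single bounded total. It subtracts midpoints, as we do with $c_f$.

For classes of models, nearly tight sampling bounds are known for particular families, such as linear predictors with hinge-like losses \citep{mai} or with regularization \citep{alishahi}. \citet{katz} optimize sampling distributions for the different goal of identifying a good classifier. For a general bounded class and passive samples, \citet{hu} characterize estimation in the seminorm $\|\cdot\|_\F$ by metric entropy, extending \citet{benedek}. Their bounds on the number of samples match up to a fixed power of $1/\eps$, with a constant factor in accuracy. For label queries, Theorem~\ref{thm:opt} makes the corresponding power arbitrarily small, and it holds against adaptive algorithms. In other linear estimation problems, adaptive point queries can reduce the error by a power of the budget \citep{heinrich1,heinrich2}. We show that this cannot happen when the input ranges over all sign vectors.

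Several tools are borrowed. Theorem~\ref{thm:bound} follows from the standard PAC-Bayes argument \citep{catoni}, and our contribution is its optimality. Hiding an input among independent copies comes from direct-sum proofs in information complexity \citep{baryossef}. Finding a density by minimax goes back to factorization theory \citep{maurey}. Splitting off a part that is small in $\ell_1$ is central to the theory of Bernoulli processes \citep{bednorz}. Our iteration resembles those used for duality of entropy \citep{amst}, and \citet{liu} uses information constraints to describe suprema of processes. The two-round algorithm in Theorem~\ref{thm:lower} uses a pilot sample to allocate its queries, as Heinrich's algorithms do.

\section{Algorithm}

A \emph{design} consists of the following objects, all chosen without labels:
\begin{itemize}
\item a set $S\subseteq[n]$ to be labeled in full, and a distribution $p$ on $U=[n]\setminus S$;
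\item a finitely supported distribution $\Pi$ on the cube $\K=[-1,1]^U$;
\item for each $f\in\F$, a number $\alpha_f\ge0$ and a distribution $Q_f$ on the support of $\Pi$.
\end{itemize}
Set $b_f(i)=\alpha_f\,p_i\,\E_{g\sim Q_f}[g_i]$ for $i\in U$. Given $N$ independent draws $i_1,\dots,i_N$ from $p$, define
\begin{align}
\hat L(f)&=c_f+\sum_{i\in S}a_f(i)y_i+\frac1N\sum_{t=1}^N\frac{b_f(i_t)}{p_{i_t}}\,y_{i_t},\label{eq:est}\\
\Gamma(f)&=\sum_{i\in U}|a_f(i)-b_f(i)|+\alpha_f\Big(\E_{g\sim Q_f}\|g\|_p^2+\frac{\KL(Q_f\|\Pi)+\lambda}{N}\Big).\label{eq:gamma}
\end{align}
If $U$ is empty, we take $\hat L=L$ and $\Gamma=0$.

\begin{algorithm}[h]
\caption{Importance sampling with simplified losses}\label{alg}
\begin{algorithmic}
\REQUIRE the pool, $\F$, $l$, a number of draws $N$, a confidence parameter $\delta$, and a design
\STATE Draw $i_1,\dots,i_N$ independently from $p$.
\STATE Query the labels of $S\cup\{i_1,\dots,i_N\}$ in one batch.
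\STATE Form $\hat L$ and $\Gamma$ by \eqref{eq:est} and \eqref{eq:gamma}.
\RETURN $\hat L$, $\Gamma$, and a model $\hat f$ trained to minimize $\hat L+\Gamma$
\end{algorithmic}
\end{algorithm}

The radius $\Gamma$ does not involve $y$, so it can be optimized in advance. Let
\[
\Gamma^*(N)=\inf\Big\{\sup_{f\in\F}\Gamma(f)\ :\ \text{designs with }|S|\le N\Big\}.
\]
These designs use at most $2N$ labels.

\section{Analysis}

We first give the bound for an arbitrary sampling distribution.

\begin{theorem}\label{thm:bound}
Fix any design, any labels and any $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $|\hat L(f)-L(f)|\le\Gamma(f)$ for all $f\in\F$. On this event, for all $f\in\F$,
\[
\E_{\mathcal Z}[l(z;f)]\le\big|\E_{\mathcal Z}[l(z;f)]-L(f)\big|+\hat L(f)+\Gamma(f),
\]
and every minimizer $\hat f$ of $\hat L+\Gamma$ satisfies $L(\hat f)\le\inf_f\{L(f)+2\Gamma(f)\}$.
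\end{theorem}
\begin{proof}Given in Appendix~\ref{app:bound}.\end{proof}

\begin{example}
Consider a single model with $a_f\neq0$, and any positive $p$ on $[n]$. Put $\beta=\max_i|a_f(i)|/p_i$, so that $\beta\le M_p/(2n)$. For $N\ge\lambda$, take $\alpha_f=\beta\sqrt{N/\lambda}$, and let $\Pi=Q_f$ be the point mass at $g_i=a_f(i)/(\alpha_fp_i)$. Then $b_f=a_f$ and
\[
\Gamma(f)\le2\beta\sqrt{\lambda/N}\le\frac{M_p}{n}\sqrt{\lambda/N}.
\]
This is the sampling term of \citet{pydi} with a factor that decays in the number of draws. The first inequality can be much stronger than the second. If all pseudo-losses equal $1$, then $M_p/n\ge n$ for every $p$, while $p_i\propto|a_f(i)|$ gives $2\beta\le1$.
\end{example}

Our main theorem compares the optimized radius with every possible algorithm.

\begin{theorem}\label{thm:opt}
Fix any pool, class and loss. Suppose that an $(m,\eps,\delta)$-evaluator exists, where $m\ge1$, $\eps>0$ and $0<\delta\le1/100$. Let
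\[
\Lambda=\max\Big\{2,\ \min\big\{m/\lambda,\ (B/\eps)^2\big\}\Big\}.
\]
Then for every integer $J\ge1$,
\[
\Gamma^*(N)\le CJ\eps\qquad\text{whenever}\qquad N\ge CJ\Lambda^{1/J}m .
\]
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:opt}.\end{proof}

\begin{remark}
With $J=\lceil\log\Lambda\rceil$, Algorithm~\ref{alg} has radius $O(\eps\log\Lambda)$ from $O(m\log\Lambda)$ labels, at the same confidence as its competitor. For losses in $[0,1]$ and $\eps\le1/2$, we have $\log\Lambda\le2\log(1/\eps)$. Minimizing the radius requires no knowledge of the competitor. Read in the other direction, Theorem~\ref{thm:opt} is a lower bound for all adaptive algorithms on each instance, in terms of the label-free quantity $\Gamma^*$.
\end{remark}

The factor $J$ in the radius cannot be removed by any one-round method.

\begin{theorem}\label{thm:lower}
For all integers $J\ge1$ and $m\ge2^{10J}$ there are a pool, a finite class of predictors with values in $[-1,1]$, and $\eps>0$ with the following properties under the squared loss.
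\begin{enumerate}
\item[(i)] There is an $(m,\eps,1/100)$-evaluator that uses two rounds.
\item[(ii)] For every one-round algorithm with at most $cJ^{-4}m^{1+1/J}$ queries, there is a label vector on which $\sup_f|\tilde L(f)-L(f)|\ge J\eps/6$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:lower}.\end{proof}

Let $\eps_{\rm ad}(m)$ be the infimum of the $\eps$ for which an $(m,\eps,1/100)$-evaluator exists. Define $\eps_{\rm one}(m)$ in the same way for one-round evaluators.

\begin{corollary}\label{cor:sharp}
Fix $a\ge2$. As $m\to\infty$,
\[
\sup\frac{\eps_{\rm one}(m\log^am)}{\eps_{\rm ad}(m)}=\Theta_a\Big(\frac{\log m}{\log\log m}\Big),
\]
where the supremum is over pools, classes and losses with $\eps_{\rm ad}(m)>0$. Algorithm~\ref{alg} achieves the upper bound.
\end{corollary}
\begin{proof}
For the upper bound, use Theorems~\ref{thm:bound} and~\ref{thm:opt} with $J=\lceil\log m/\log\log m\rceil$. Then $J\Lambda^{1/J}\le J\log m=o(\log^2m)$. For the lower bound, use Theorem~\ref{thm:lower} with $J=\lfloor\log m/((a+5)\log\log m)\rfloor$. Then $m^{1/J}\ge\log^{a+5}m$, so for large $m$ we have $m\ge2^{10J}$ and $cJ^{-4}m^{1/J}\ge\log^am$.
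\end{proof}

\section{Conclusion}

One batch of importance-sampled labels controls the sampling term in \eqref{eq:split} nearly as well as any adaptive procedure, on every instance. Theorems~\ref{thm:opt} and~\ref{thm:lower} match in the worst case up to a constant factor in accuracy and a factor $O(J^5)$ in the budget. Two limits should be kept in mind. We do not give a polynomial-time method for finding a near-optimal design. Also, our benchmark must estimate the loss of every model, and an algorithm that only has to find one good model may need fewer labels.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

For $g\in\K$, let $\Delta(g)=\frac1N\sum_tg_{i_t}y_{i_t}-\ip gy_p$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E e^{\pm g_{i_t}y_{i_t}}\le\exp(\pm\ip gy_p+\|g\|_p^2)$. By independence,
\[
\E\exp\big(N(\pm\Delta(g)-\|g\|_p^2)\big)\le1 .
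\]
Average over $g\sim\Pi$ and apply Markov's inequality to each sign. With probability at least $1-\delta$, both averages are at most $2/\delta$. The inequality $\E_Qh\le\KL(Q\|\Pi)+\log\E_\Pi e^h$ then gives, for all $Q$,
\[
|\E_Q\Delta(g)|\le\E_Q\|g\|_p^2+\frac{\KL(Q\|\Pi)+\lambda}{N}.
\]
The first claim follows because $\hat L(f)-L(f)=\alpha_f\E_{Q_f}\Delta(g)+\sum_{i\in U}(b_f(i)-a_f(i))y_i$. The second follows from \eqref{eq:split}. For the third, $L(\hat f)\le\hat L(\hat f)+\Gamma(\hat f)\le\hat L(f)+\Gamma(f)\le L(f)+2\Gamma(f)$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We use two published results. The first is the minimax theorem of \citet{fan}. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $\Phi:\mathcal X\times\mathcal Y\to\R$ is continuous and concave in its first argument and convex in its second, then $\sup_{\mathcal X}\inf_{\mathcal Y}\Phi=\inf_{\mathcal Y}\sup_{\mathcal X}\Phi$. The second is the inequality of \citet{bh}: $P(E^c)+P'(E)\ge\frac12e^{-\KL(P\|P')}$ for all laws $P,P'$ and events $E$.

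Modify the given evaluator so that it outputs a vector $\hat y\in\{\pm1\}^n$ whose losses are all within $\eps$ of $\tilde L$. If there is no such vector, it outputs an arbitrary one. Then $\|\hat y-y\|_\F\le2\eps$ with probability at least $1-\delta$. We may assume that it never repeats a query. It is now a random choice among finitely many decision trees. Its \emph{transcript} $\tau$ consists of the chosen tree and the answers received. We identify $\R^U$ with the vectors in $\R^n$ that vanish on $S$.

The first lemma chooses $S$ and passes from signs to their means.

\begin{lemma}\label{lem:soft}
There is a set $S$ with $|S|\le m$ and the following property. For $\mu\in\K$, let $P_\mu$ be the law of $\tau$ when the labels on $S$ are $+1$ and those on $U$ are independent with means $\mu_i$. Then $\hat\mu(\tau)=\hat y-\mathbf 1_S$ satisfies
\[
P_\mu\big(\|\hat\mu-\mu\|_\F\le12\eps\big)\ge1-9\delta\qquad\text{for all }\mu\in\K.
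\]
\end{lemma}
\begin{proof}
Run the evaluator on uniformly random labels. Some transcript has conditional success probability at least $1-\delta$. Let $S$ be its set of queries. Given this transcript, the labels on $U$ form a uniform sign vector $\xi$. Hence $\Prob(\|\xi-z\|_\F\le2\eps)\ge1-\delta$ for a fixed vector $z$. The same holds for $-\xi$, so
\begin{equation}\label{eq:signs}
\Prob(\|\xi\|_\F>2\eps)\le2\delta .
\end{equation}
Let $\sigma_f^2=\sum_{i\in U}a_f(i)^2$. We have $\E\ip{a_f}{\xi}^4\le3\sigma_f^4$. If $\sigma_f>0$, the Paley--Zygmund inequality gives $\Prob(|\ip{a_f}{\xi}|>\sigma_f/2)\ge3/16>2\delta$. Thus $\sigma_f\le4\eps$ for all $f$.

Let $\eta,\eta'$ be independent sign vectors on $U$, each having independent coordinates and mean $\mu$. Given its support, $(\eta-\eta')/2$ has uniform signs. It is therefore distributed as the average of two dependent uniform sign vectors that agree on the support and are opposite elsewhere. By \eqref{eq:signs}, $\Prob(\|\eta-\eta'\|_\F>4\eps)\le4\delta$.

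For each $f$, Chebyshev's inequality gives $\Prob(|\ip{a_f}{\eta'-\mu}|\le6\eps)\ge1/2$. When $\|\eta-\mu\|_\F>10\eps$, apply this to an $f$ that witnesses the inequality. We get
\[
\Prob(\|\eta-\mu\|_\F>10\eps)\le2\,\Prob(\|\eta-\eta'\|_\F>4\eps)\le8\delta .
\]
Adding the error and failure probability of the evaluator on $y=\mathbf 1_S+\eta$ proves the lemma.
\end{proof}

Fix this $S$. If $U$ is empty we are done, so assume it is not. The KL divergence between signs with means $u$ and $u'$ is at most their $\chi^2$ divergence $(u-u')^2/(1-u'^2)$. So if $\|\mu'\|_\infty\le1/2$, the chain rule gives
\begin{equation}\label{eq:kl}
\KL(P_\mu\|P_{\mu'})\le\frac43\,\E_{\tau\sim P_\mu}\sum_{i\in U\text{ queried in }\tau}(\mu_i-\mu_i')^2 .
\end{equation}

\begin{lemma}\label{lem:small}
There is a distribution $q$ on $U$ such that
\[
\|v\|_\F\le72\eps\max\big\{\|v\|_\infty,\ \sqrt\Lambda\,\|v\|_q\big\}\qquad\text{for all }v\in\R^U.
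\]
\end{lemma}
\begin{proof}
If $(B/\eps)^2\le m/\lambda$, choose $q$ with $Bq_i\ge\sup_f|a_f(i)|$ for all $i\in U$. Then $\|v\|_\F\le B\|v\|_q\le\eps\sqrt\Lambda\|v\|_q$.

Otherwise $\Lambda\ge m/\lambda$. Choose $q$ with $mq_i\ge P_0(i\text{ is queried})$ for all $i\in U$. Suppose that $\|v\|_\infty\le1/2$ and $\|v\|_\F>24\eps$. The event $E=\{\|\hat\mu\|_\F\le12\eps\}$ satisfies $P_0(E^c)+P_v(E)\le18\delta$. By \eqref{eq:kl}, the Bretagnolle--Huber inequality and $\lambda\ge\log200$,
\[
\tfrac43m\|v\|_q^2\ge\KL(P_0\|P_v)\ge\lambda-\log72>\lambda/6 .
\]
Consequently, $\|v\|_\F\le24\eps$ whenever $\|v\|_\infty\le1/2$ and $\|v\|_q^2\le\lambda/(8m)$. The lemma follows by homogeneity.
\end{proof}

If $m<2\lambda$, then $\Lambda=2$, and Lemma~\ref{lem:small} gives $\sum_{i\in U}|a_f(i)|\le102\eps$ for all $f$. The theorem then holds with $\alpha_f=0$. From now on $m\ge2\lambda$, so that
\begin{equation}\label{eq:Lambda}
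2\le\Lambda\le m/\lambda\le m .
\end{equation}

\paragraph{Hiding a signal.}
A \emph{background} is a triple $W=(\xi,s,r)\in\{\pm1\}\times\R^U\times[0,\infty)^U$. Let $\chi$ be the projection of $\R$ onto $[-2,2]$, and let $\omega(u)=\min\{1,(3-u)_+\}$. For $v\in\K$, define
\[
\mu(v,W)_i=\tfrac14\,\chi(s_i+\xi v_i)\,\omega(r_i+v_i^2),\qquad
D(v,W)=4\xi\big(\mu(v,W)-\mu(0,W)\big).
\]
Note that $\|\mu(v,W)\|_\infty\le1/2$. Call $i$ \emph{clear} in $W$ if $|s_i|\le1$ and $r_i\le1$. Both $\chi$ and $\omega$ are $1$-Lipschitz, so
\begin{equation}\label{eq:D}
|D(v,W)_i|\le|v_i|+2v_i^2\le3|v_i|,\qquad\text{and}\qquad D(v,W)_i=v_i\ \text{ if $i$ is clear.}
\end{equation}
A Borel law $\Theta$ on backgrounds is \emph{admissible} if each $i$ is clear with probability at least $63/64$. Put
\[
\kappa_\Theta(v)=\E_{W\sim\Theta}\,\KL\big(P_{\mu(v,W)}\,\big\|\,P_{\mu(0,W)}\big).
\]
The laws $P_\mu$ with $\|\mu\|_\infty\le1/2$ have a common finite support and depend continuously on $\mu$. Hence $\kappa_\Theta$ is bounded and continuous.

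\begin{lemma}\label{lem:hide}
There are an admissible $\Theta$ and a distribution $p^0$ on $U$ such that $\kappa_\Theta(v)\le384m\|v\|_{p^0}^2+1$ for all $v\in\K$.
\end{lemma}
\begin{proof}
For a Borel probability measure $\pi$ on $\K$, consider
\[
\int\big(\kappa_\Theta(v)-384m\|v\|_{p^0}^2\big)\,d\pi(v).
\]
This is affine and weakly continuous in $\pi$, which ranges over a weakly compact set. It is also affine in $(\Theta,p^0)$, which ranges over a convex set. By the minimax theorem, it suffices to find for each $\pi$ a pair $(\Theta,p^0)$ that makes the integral nonpositive.

Let $\sigma^2=\max_i\int v_i^2\,d\pi$, and let $p^0$ be the point mass at a maximizing $i$. If $\sigma=0$, any admissible $\Theta$ works. Otherwise let $k=\lfloor1/(128\sigma^2)\rfloor+1$. Draw $V^1,\dots,V^k\sim\pi$ and uniform signs $\xi_1,\dots,\xi_k$, all independent. With squares taken coordinatewise, set
\[
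W_j=\Big(\xi_j,\ \sum_{j'\ne j}\xi_{j'}V^{j'},\ \sum_{j'\ne j}(V^{j'})^2\Big).
\]
The $W_j$ have a common law $\Theta$, and $W_j$ is independent of $V^j$. Under $\Theta$ we have $\E s_i^2=\E r_i\le(k-1)\sigma^2\le1/128$. So $\Theta$ is admissible by Markov's inequality.

The vector $\mu=\mu(V^j,W_j)$ is the same for all $j$. We claim that, for every outcome and every $i$,
\[
\sum_{j=1}^k\big(\mu_i-\mu(0,W_j)_i\big)^2\le\frac94 .
\]
If $\sum_j(V_i^j)^2\ge4$, then $\omega$ vanishes in every term. Otherwise \eqref{eq:D} bounds the sum by $\frac9{16}\sum_j(V_i^j)^2\le\frac94$.

Now sum \eqref{eq:kl} over $j$. All $k$ expectations are under the same law $P_\mu$, and at most $m$ coordinates are queried. Hence $\sum_j\KL(P_\mu\|P_{\mu(0,W_j)})\le3m$. Taking expectations gives $\int\kappa_\Theta\,d\pi\le3m/k\le384m\sigma^2$, as required.
\end{proof}

Fix $\Theta$ and $p^0$ from Lemma~\ref{lem:hide}. Our sampling distribution is
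\[
p=(p^0+q)/2 .
\]

\paragraph{Compressing a signal.}
Below, a \emph{finite} random variable is one that takes finitely many values.

\begin{lemma}\label{lem:compress}
For every finite random vector $Y\in\K$ there is a finite random variable $Z$, jointly distributed with $Y$, such that
\[
I(Y;Z)\le C_1T\big(m\,\E\|Y\|_p^2+1\big),\qquad \E\big\|Y-\E[Y\mid Z]\big\|_\F\le C_1\eps ,
\]
where $T=\lceil\log_2\Lambda\rceil$.
\end{lemma}
\begin{proof}
For $v\in\K$, define a law $K_v$ on messages $(W,\tau)$ as follows. Draw $W\sim\Theta$. Then draw $\tau$ from $P_{\mu(v,W)}$ conditioned on $\|\hat\mu(\tau)-\mu(v,W)\|_\F\le12\eps$. By Lemma~\ref{lem:soft}, this event has probability at least $1/2$ for each $W$. The vector $\hat D(W,\tau)=4\xi(\hat\mu(\tau)-\mu(0,W))$ depends only on the message. Under $K_v$ it satisfies
\begin{equation}\label{eq:Dhat}
\|\hat D(W,\tau)-D(v,W)\|_\F\le48\eps .
\end{equation}
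Let $K_*$ be the law that draws $W\sim\Theta$ and then $\tau\sim P_{\mu(0,W)}$, without conditioning. For any event $E$, splitting the sum defining KL over $E$ and $E^c$ shows that
\[
P(E)\,\KL\big(P(\cdot\mid E)\,\|\,P'\big)\le\KL(P\|P')+\log2 .
\]
With Lemma~\ref{lem:hide}, this gives
\begin{equation}\label{eq:message}
\KL(K_v\|K_*)\le2\kappa_\Theta(v)+2\log2\le1536m\|v\|_p^2+4 .
\end{equation}

We send $5T$ messages, which correct the coordinates that were not clear. Start with the residual $\rho^0=TY$. At step $t=1,\dots,5T$, let $v_i^t$ be the projection of $\rho_i^{t-1}$ onto $[-|Y_i|,|Y_i|]$. Draw $(W_t,\tau_t)\sim K_{v^t}$ and put $\rho^t=\rho^{t-1}-D(v^t,W_t)$. Given $Y$ and the past, $W_t$ has law $\Theta$. So the $W_t$ are independent of one another and of $Y$.

Fix a coordinate $i$ and use \eqref{eq:D}. Once $\rho_i$ is zero, it stays zero. A step in which $i$ is clear decreases $|\rho_i|$ by $\min\{|\rho_i|,|Y_i|\}$. Any other step increases it by at most $3|Y_i|$. In particular $|\rho_i^{5T}|\le16T$. If $\rho_i^{5T}\ne0$ and $i$ fails to be clear in exactly $u$ steps, then
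\[
0<|\rho_i^{5T}|\le\big(T+3u-(5T-u)\big)|Y_i| ,
\]
which forces $u>T$. This has probability at most $2^{5T}64^{-T}\le1/\Lambda$. Thus $\E\|\rho^{5T}/T\|_q\le16/\sqrt\Lambda$, and Lemma~\ref{lem:small} gives $\E\|\rho^{5T}/T\|_\F\le2304\eps$.

Let $\hat Y=\frac1T\sum_t\hat D(W_t,\tau_t)$. Since $TY=\rho^{5T}+\sum_tD(v^t,W_t)$, inequality \eqref{eq:Dhat} yields $\E\|Y-\hat Y\|_\F\le2544\eps$. The vector $\hat Y$ lies in a bounded subset of $\R^n$. Let $Z$ be its rounding to a finite $\eps$-net of that set in $\|\cdot\|_\F$. By the triangle and Jensen inequalities,
\[
\E\|Y-\E[Y\mid Z]\|_\F\le2\,\E\|Y-Z\|_\F\le5090\eps .
\]

Finally, $Z$ is a function of the messages. Their mutual information with $Y$ is at most the expected divergence of their conditional law from $K_*^{\otimes5T}$. Each $v^t$ is determined by $Y$ and the earlier messages, so the chain rule gives $I(Y;Z)\le\sum_t\E\,\KL(K_{v^t}\|K_*)$. Now apply \eqref{eq:message} and $|v_i^t|\le|Y_i|$.
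\end{proof}

\paragraph{Repeating the compression.}
For a finite random vector $Y\in\K$, let
\[
\psi(Y)=\sup_g\Big\{\E\ip gY_p-\E\|g\|_p^2-\frac{I(Y;g)}N\Big\},
\]
where $g$ ranges over finite random vectors in $\K$ jointly distributed with $Y$. Clearly $0\le\psi(Y)\le1$.

\begin{lemma}\label{lem:chain}
Let $N\ge32C_1J\Lambda^{1/J}m$, $\alpha=1152\eps\Lambda$ and $\gamma=(2C_1J+360)\eps$. Then every finite random vector $Y\in\K$ satisfies $\E\|Y\|_\F\le\gamma+\alpha\psi(Y)$.
\end{lemma}
\begin{proof}
Write $\psi=\psi(Y)$ and $R=\Lambda^{1/(2J)}>1$. We have $T\le2\log_2\Lambda=4J\log_2R\le4JR$, so $N\ge8C_1TRm$.

Let $Y_0=Y$. Given $Y_j$, generate $Z_j$ by applying Lemma~\ref{lem:compress} to $Y_j$, conditionally independently of all earlier variables. Put $Y_{j+1}=\E[Y_j\mid Z_j]\in\K$.

We claim that $Y_{j+1}=\E[Y\mid Z_j]$. Inductively $\E[Y\mid Y_j]=Y_j$, and $Y\to Y_j\to Z_j$ is a Markov chain, so the claim follows from the tower property. The Markov property also gives $I(Y;Y_{j+1})\le I(Y_j;Z_j)$.

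Put $e_j=\E\|Y_j\|_p^2$. The claim implies $\E\ip{Y_{j+1}}{Y}_p=e_{j+1}$. Taking $g=Y_{j+1}/2$ in the definition of $\psi$ gives $e_{j+1}/4-I(Y_j;Z_j)/N\le\psi$. By Lemma~\ref{lem:compress} and \eqref{eq:Lambda},
\[
e_{j+1}\le4\psi+\frac{e_j+1/\Lambda}{2R}.
\]
Since $e_0\le1$, induction gives $e_j\le R^{-j}+8\psi+1/\Lambda$. Hence $e_{2J}\le2/\Lambda+8\psi$.

For $v\in\K$, Lemma~\ref{lem:small} and $q\le2p$ imply $\|v\|_\F\le72\eps(1+2\Lambda\|v\|_p^2)$. Therefore
\[
\E\|Y\|_\F\le\sum_{j=0}^{2J-1}\E\|Y_j-Y_{j+1}\|_\F+\E\|Y_{2J}\|_\F\le2JC_1\eps+72\eps(5+16\Lambda\psi).\qedhere
\]
\end{proof}

\paragraph{Constructing the design.}
Take $N,\alpha,\gamma$ as in Lemma~\ref{lem:chain}. In particular $N\ge m\ge|S|$. The vectors $a_f$ form a bounded set. Choose a finite $\F_0\subseteq\F$ such that each $a_f$ is within $\ell_1$ distance $\eps$ of some $a_{f'}$ with $f'\in\F_0$.

Let $\mathcal X$ be the set of pairs $(\nu,u)$, where $\nu$ is a distribution on $\F_0$ and $u=(u_f)_{f\in\F_0}$ satisfies $u_f\in\R^U$ and $\|u_f\|_\infty\le\nu_f$. This set is compact and convex. Let $\mathcal Y$ be the convex set of tuples $(\Pi,(Q_f)_{f\in\F_0})$ of finitely supported distributions on $\K$ with $Q_f\ll\Pi$. Define $b_f$ using $\alpha_f=\alpha$, and let
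\[
\Phi=\sum_{f\in\F_0}\Big[\ip{a_f-b_f}{u_f}+\alpha\nu_f\Big(\E_{Q_f}\|g\|_p^2+\frac{\KL(Q_f\|\Pi)}N\Big)\Big].
\]
This function is linear on $\mathcal X$. It is convex on $\mathcal Y$ by joint convexity of KL.

Fix $(\nu,u)$. Draw $f\sim\nu$ and put $Y=u_f/\nu_f\in\K$. Take any $g$ allowed in the definition of $\psi(Y)$, conditionally independent of $f$ given $Y$. Let $\Pi$ be the law of $g$ and let $Q_f$ be its law given $f$, with $Q_f=\Pi$ when $\nu_f=0$. Then $\sum_f\nu_f\KL(Q_f\|\Pi)=I(f;g)=I(Y;g)$, so
\[
\Phi=\E\ip{a_f}{Y}-\alpha\Big(\E\ip gY_p-\E\|g\|_p^2-\frac{I(Y;g)}N\Big).
\]
By Lemma~\ref{lem:chain}, $\inf_{\mathcal Y}\Phi\le\E\|Y\|_\F-\alpha\psi(Y)\le\gamma$.

The minimax theorem now gives one tuple $(\Pi,(Q_f))$ with $\Phi\le\gamma+\eps$ on all of $\mathcal X$. Let $\nu$ be the point mass at $f\in\F_0$, and let $u_f$ be the sign vector of $a_f-b_f$ on $U$. We obtain
\[
\Gamma(f)\le\gamma+\eps+\alpha\lambda/N\le\gamma+1153\eps ,
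\]
because $\Lambda\lambda\le m\le N$. Every other $f\in\F$ uses the pair $(\alpha,Q_{f'})$ of a nearby $f'\in\F_0$, which adds at most $\eps$. Thus $\sup_f\Gamma(f)\le\gamma+1154\eps\le CJ\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The instance.}
Let $R\ge2$ be the largest power of two not exceeding $m^{1/J}/512$, and let $t=\lfloor m/(5J^5R^{J-1})\rfloor$. Since $m\ge(512R)^J$ and $512^J\ge400J^8$,
\begin{equation}\label{eq:t}
t\ge80J^3R\ge8J^2\log(200JR^{J-1}),\qquad t\ge\frac{m}{10J^5R^{J-1}} .
\end{equation}
Take a complete $R$-ary tree with levels $1,\dots,J$. A node $v$ at level $j$ has $D_j=R^{J-j}$ leaves in its subtree. Attach to $v$ a block of pool points with $H_j=tR^{J-j+1}$ rows and $D_j$ columns. Each level then has $H_1=tR^J$ rows in total. Index the rows of a Hadamard matrix of order $D_j$ by the leaves $w$ in the subtree of $v$, and call them $\theta_{v,w}\in\{\pm1\}^{D_j}$.

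A predictor $f_{w,\sigma}$ is specified by a leaf $w$ and a sign $\sigma_{v,h}$ for every row $h$ of every block $v$ on the path from the root to $w$. On such a row at level $j$, its vector of values is $\sigma_{v,h}\theta_{v,w}/(H_jD_j)$. It is zero off the path.

Let $y_{v,h}$ be the vector of labels in a row at level $j$, and put $z_{v,h}(w)=\ip{\theta_{v,w}}{y_{v,h}}/D_j$. By Parseval's identity, $\sum_wz_{v,h}(w)^2=1$. Under the squared loss, $L(f)=c_f-\frac2nG(f)$, where
\begin{equation}\label{eq:G}
G(f_{w,\sigma})=\sum_{j=1}^J\frac1{H_j}\sum_{h=1}^{H_j}\sigma_{v_j,h}\,z_{v_j,h}(w)
\end{equation}
and $v_1,\dots,v_J$ is the path to $w$. Set $\eps=6/n$, which corresponds to an error of $3$ in $G$.

\paragraph{Proof of (i).}
There are $JR^{J-1}$ pairs $(v,w)$ with $w$ a leaf in the subtree of $v$. In the first round, sample $t$ rows of each block uniformly with replacement, and read them in full. This costs at most $tJR^{J-1}$ labels. \emph{Mark} $(v,w)$ if the average of $z_{v,h}(w)^2$ over the sampled rows is at least $1/(2J^2)$. By Parseval's identity, each $v$ has at most $2J^2$ marked pairs.

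Suppose that the average of $z_{v,h}(w)^2$ over all rows is at least $1/J^2$. By the multiplicative Chernoff bound, $(v,w)$ is then marked except with probability $e^{-t/(8J^2)}$. By \eqref{eq:t} and Cauchy--Schwarz, with probability at least $199/200$ every unmarked pair contributes at most $1/J$ in absolute value to \eqref{eq:G}, for all $\sigma$.

In the second round, consider every pair $(v',w)$ such that $(v,w)$ is marked for some strict ancestor $v$ of $v'$. In each row $h$ of $v'$, estimate $z_{v',h}(w)$ by averaging over $J^2$ independent uniform columns. Level $j$ has at most $2J^2R^{j-1}$ marked pairs. Each needs at most $J^2\sum_{j'>j}H_{j'}\le2J^2tR^{J-j}$ queries. So the two rounds together cost at most
\[
tJR^{J-1}+4J^5tR^{J-1}\le m .
\]
For a fixed pair $(v',w)$, the absolute errors in the rows are independent, lie in $[0,2]$, and have means at most $1/J$. There are at least $t$ rows. By Hoeffding's inequality, their average exceeds $2/J$ with probability at most $e^{-t/(2J^2)}$. By \eqref{eq:t}, with probability at least $199/200$ this happens for no pair.

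To estimate $G(f_{w,\sigma})$, find the first $j$ for which $(v_j,w)$ is marked. Replace the terms of \eqref{eq:G} at levels $1,\dots,j$ by zero, and use the second-round estimates at the remaining levels. The error is at most $(j-1)/J+1+2(J-j)/J\le3$. If no pair on the path is marked, output zero, with error at most $1$. These bounds hold for all predictors simultaneously with probability at least $99/100$.

\paragraph{Proof of (ii).}
By \eqref{eq:t} and $R>m^{1/J}/1024$, we have $JH_1/4\ge cJ^{-4}m^{1+1/J}$ with $c=1/40960$. Consider a one-round algorithm with at most $JH_1/4$ queries. Fix its random choices, and hence its query set.

Draw $w$ and $\sigma$ uniformly. Label the rows on the path to $w$ by $y_{v,h}=\sigma_{v,h}\theta_{v,w}$, and label all other points $+1$. Give each row at level $j$ the weight $1/H_j$, so that the rows on the path have total weight $J$. Call a row \emph{touched} if it contains a query. A row at level $j$ lies on the path with probability $R^{-(j-1)}$. Each touched row therefore adds $1/H_1$ to the expected touched weight on the path. This expectation is at most $J/4$, so with probability at least $1/2$ over $w$ the touched weight is at most $J/2$.

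Fix such a $w$. Pair each $\sigma$ with the vector $\sigma'$ obtained by flipping its signs on all untouched rows. The two label vectors give the same answers, and hence the same output. However, $G(f_{w,\sigma})$ equals $J$ under the first and is at most $0$ under the second. On at least one of the two, the algorithm thus errs in $L(f_{w,\sigma})$ by at least $J/n=J\eps/6$.

The uniform error is therefore at least $J\eps/6$ with probability at least $1/4$ over $(w,\sigma)$. Averaging over the random choices of the algorithm gives a fixed label vector with the same property. \qed

\end{document}
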